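# Change of measure tensorises: from bounded to heavy-tailed losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre transform of an $f$-divergence turns a moment of the generalisation gap into a PAC-Bayes bound. We determine what becomes of this change of measure when the moment assumption concerns each of $n$ losses. For a class of moments containing all powers $q>2$, *any* bound valid for bounded losses stays valid, up to a constant, once we add the Legendre bound with its divergence term divided by $n$. The added term may be given weight $1+\epsilon$. Conversely, every bound valid at level $\delta$ dominates this term with weight $1-2\delta$, for some prior. For general families of convex moment assumptions, and for martingale losses, we also identify the optimal divergence bounds, posterior by posterior, within universal constants.

## 1 Introduction

PAC-Bayes bounds (see Alquier, 2024) compare the true risk $\tilde R$ and the empirical risk $R$ of a randomised predictor, uniformly over posterior distributions. Their proofs carry information from a prior $\pi_{\rm p}$ to all posteriors $\pi$ by a change of measure. The Kullback–Leibler (KL) change of measure needs exponential moments, which heavy-tailed losses lack.

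Other divergences were brought in by Bégin et al. (2016), Alquier and Guedj (2018) and Ohnishi and Honorio (2021). Picard-Weibel and Guedj (2022) treat every convex generator $f$ through the inequality
$$\pi[D]\le \lambda\,\pi_{\rm p}\big[f^*((D-c)/\lambda)\big]+c+\lambda\,\mathcal D_f(\pi,\pi_{\rm p}).\tag{1}$$
Their main theorem states that, under regularity conditions, minimising over $c$ gives the exact Legendre transform of the divergence. General forms of this duality appear in Ben-Tal and Teboulle (2007) and Agrawal and Horel (2021). For a fixed $f$ and a fixed $D$ there is thus nothing to gain.

This exactness does not say which penalisation suits a sample of size $n$. Nor does it say whether other penalisations, for instance ones restricted to a variational family, can do better. Further upper bounds use Orlicz norms (Esposito et al., 2021; Chu and Raginsky, 2023), a divergence weaker than KL for bounded losses (Kuzborskij et al., 2024), data processing (Liu et al., 2026), and logarithmic divergences for sub-Weibull variables (Zhang et al., 2026). To our knowledge, none of these works determines which penalisations are valid under a given assumption on the loss.

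In this paper we show that (1) tensorises, and that the result is necessary as well as sufficient. Our main result, Theorem 2, converts any bound for bounded losses into a bound for unbounded losses. The cost is the optimised form of (1), with its divergence term divided by $n$. Up to a constant, every valid bound dominates one of this form. For example, suppose that the centred losses have $q$-th moment at most one, with $q>2$ and $1/p+1/q=1$. Then, with probability $1-\delta$, for all $\pi$,
$$|\pi[\tilde R-R]|\le C_{q,\epsilon}\sqrt{\frac{\mathcal D_{\rm KL}(\pi,\pi_{\rm p})+\log(2/\delta)}{n}}+(1+\epsilon)\frac{\|{\rm d}\pi/{\rm d}\pi_{\rm p}\|_{L^p(\pi_{\rm p})}}{n^{1-1/q}\,\delta^{1/q}}.\tag{2}$$
In the power-divergence bounds of Alquier and Guedj and of Picard-Weibel and Guedj, the same norm is divided only by $n^{1/2}\delta^{1/q}$.

We then allow families of moment assumptions and martingale losses. Theorem 3 finds the optimal divergence penalisations in this generality, with constants independent of the assumption, the sample size and the confidence level. Both converses rest on Theorem 1, which gives the worst-case quantile of the Legendre transform of a penalisation. We close with explicit bounds and a sharp moment threshold for Gaussian posteriors.

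## 2 Notation

The predictor space $\mathcal H$ is standard Borel, and $\Pi$ is the set of probability measures $\pi\ll\pi_{\rm p}$. We write $r={\rm d}\pi/{\rm d}\pi_{\rm p}$ and $\pi[g]=\int g\,{\rm d}\pi$. Random functions on $\mathcal H$ are jointly measurable in the predictor and the data. The letters $\sigma,\sigma_i$ denote independent uniform signs.

- A *penalisation* is any map $P:\Pi\to(-\infty,\infty]$. Its Legendre transform is $P^*(D)=\sup\{\pi[D]-P(\pi):P(\pi)<\infty\}$.
- $P$ is *symmetric* if it depends only on the law of $r$ under $\pi_{\rm p}$. Every function of $f$-divergences and Rényi divergences is symmetric. In lower bounds for symmetric $P$, we assume $\pi_{\rm p}$ atomless and identify it with the uniform law on $[0,1)$.
- A *moment function* is a convex $M:\mathbb R_+\to\mathbb R_+$ with $M(0)=0$. We put $M^*(x)=\sup_{t\ge0}\{xt-M(t)\}$. For $M\neq0$, the inverse $M^{-1}(y)=\max\{t:M(t)\le y\}$ is concave.
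- A *moment family* is a nonempty convex set $\mathcal M\ne\{0\}$ of moment functions, compact for pointwise convergence. A real random variable $X$ is *admissible* if $\mathbb E M(|X|)\le1$ for all $M\in\mathcal M$.

One assumption corresponds to $\mathcal M=\{M\}$, and finitely many to their convex hull. If $\mu$ is an integrable law on $\mathbb R_+$ with unbounded support, $\{M:\mu[M]\le1\}$ expresses domination by $\mu$ in increasing convex order.

We denote the centred losses by $X_1(h),\dots,X_n(h)$ and their average by $G(h)$. The choice $X_i=\tilde R-\ell(\cdot,z_i)$ gives $G=\tilde R-R$.

- The losses are *independent* if $X_i(h)=x_i(h,z_i)$ has mean zero and the observations $z_i$ are independent. They are *i.i.d.* if, moreover, $x_i$ and the law of $z_i$ do not depend on $i$.
- They are *admissible* if every $X_i(h)$ is, and *bounded* if $|X_i|\le1$.
- They are *admissible martingale losses* if, for each $h$, the law of $X_i(h)$ given $X_1(h),\dots,X_{i-1}(h)$ is almost surely centred and admissible.

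Fix $n\ge1$ and $0<\delta\le1/16$. We call $P$ *valid* for a class of losses if, for each member of the class, there is an event of probability at least $1-\delta$ on which
$$|\pi[G]|\le P(\pi)\quad\text{for all }\pi\text{ with }P(\pi)<\infty.$$
Our classes are closed under a change of sign, so a one-sided bound at level $\delta/2$ is valid in this sense.

## 3 From the Legendre transform to a bound for $n$ observations

For a moment function $M$, measures $\pi,\nu\in\Pi$ and $b>0$, let
$$A_M(\pi,\nu,b)=\sup\{\pi[g]:\ g\ge0,\ \nu[M(g)]\le b\}.$$
By monotone convergence, simple functions $g$ suffice. Convexity of $M$ gives
$$A_M(\pi,\nu,ab)\le a\,A_M(\pi,\nu,b)\qquad(a\ge1).\tag{3}$$

This quantity is an optimised form of (1). If $f^*$ is finite, then $M(t)=\lambda f^*((t-c)/\lambda)-\lambda f^*(-c/\lambda)$ is a moment function, and (1) implies
$$A_M(\pi,\pi_{\rm p},b)\le b+\lambda f^*(-c/\lambda)+c+\lambda\mathcal D_f(\pi,\pi_{\rm p}).$$

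We define the *tensorised Legendre bound* by
$$\mathcal L_M(\pi,\nu)=\frac1nA_M\Big(\pi,\nu,\frac n\delta\Big).$$
For $\pi\ll\nu$, the equality of the Orlicz and Amemiya norms (Hudzik and Maligranda, 2000) reads
$$\mathcal L_M(\pi,\nu)=\inf_{a>0}\Big\{\frac a\delta+\frac an\,\nu\Big[M^*\Big(\frac1a\frac{{\rm d}\pi}{{\rm d}\nu}\Big)\Big]\Big\}.\tag{4}$$
For $n=1$, this is what the Fenchel–Young and Markov inequalities give. For general $n$, the divergence term is divided by $n$.

## 4 Legendre transform of an arbitrary penalisation

### 4.1 An exact characterisation

We first place the moment assumption on the gap itself. An *admissible gap* is a random function $D\ge0$ such that every $D(h)$ is admissible.

**Theorem 1.** *Let $\gamma\in(0,1)$. Suppose that either (a) $\mathcal M$ has one element and $P$ is arbitrary, or (b) $\mathcal M$ is arbitrary and $P$ is symmetric. Then exactly one of the following holds.*

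1. *There are $M\in\mathcal M$ and $\nu\in\Pi$, with $\nu=\pi_{\rm p}$ in case (b), such that $P\ge A_M(\cdot,\nu,1/\gamma)$. Every admissible gap then satisfies $P^*(D)\le0$ with probability at least $1-\gamma$.*
2. *Some uniformly bounded admissible gap satisfies $P^*(D)>0$ on an event of probability greater than $\gamma$.*

The proof is a minimax argument of the kind used in Maurey's (1974) factorisation theorems. Vovk et al. (2022) obtain a related representation for rules that merge p-values.

*Proof.* By Fubini's theorem and Markov's inequality, $\nu[M(D)]\le1/\gamma$ with probability at least $1-\gamma$. This proves the second sentence of alternative 1, and shows that the alternatives exclude each other.

Assume that alternative 2 fails. Call a simple function $g\ge0$ *bad* if $P^*(g)>0$. Take bad functions $g_1,\dots,g_m$ and a probability vector $w$.

In case (a), let $s=\operatorname{ess\,sup}\sum_iw_iM(g_i)$. Suppose that $s<1/\gamma$, and choose $\gamma'\in(\gamma,1)$ with $\gamma's\le1$. Set the $g_i$ to zero on the null set where the sum exceeds $s$. The gap equal to $g_i$ with probability $\gamma'w_i$, and to zero otherwise, realises alternative 2. Hence $s\ge1/\gamma$.

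Now $s$ is the maximum of $\sum_iw_i\beta[M(g_i)]$ over the positive linear forms $\beta$ on $L^\infty(\pi_{\rm p})$ with $\beta[1]=1$. These form a convex, weak-star compact set. The minimax theorem gives one $\beta$ with $\beta[M(g_i)]\ge1/\gamma$ for all $i$. By compactness, one $\beta$ works for all bad functions.

The decomposition of Yosida and Hewitt (1952) gives $\beta=\nu_0+\beta_s$ with the following properties. The part $\nu_0\ll\pi_{\rm p}$ is a measure of mass at most one. The part $\beta_s\ge0$ vanishes on each of an increasing sequence of sets $F_k$ with $\pi_{\rm p}(F_k)\to1$. If $g$ is bad, so is $g1_{F_k}$ for large $k$, and therefore
$$\nu_0[M(g)]\ge\beta[M(g1_{F_k})]\ge1/\gamma.$$
Put $\nu=\nu_0+(1-\nu_0(\mathcal H))\pi_{\rm p}$.

In case (b), let $s=\max_{M\in\mathcal M}\sum_iw_i\pi_{\rm p}[M(g_i)]$. Repeat the construction of the gap with $g_i(h+y\bmod1)$ in place of $g_i(h)$, where $y$ is uniform and part of the data. Rotations preserve badness, so again $s\ge1/\gamma$. Minimax and compactness, now on $\mathcal M$, give one $M$ with $\pi_{\rm p}[M(g)]\ge1/\gamma$ for all bad $g$.

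In both cases, let $g$ be simple with $\nu[M(g)]\le1/\gamma$. For $0<a<1$ we have $\nu[M(ag)]<1/\gamma$, so $ag$ is not bad. Letting $a\to1$ gives $\pi[g]\le P(\pi)$ for all $\pi$. ∎

**Remark 1.** Applying case (a) to $P$ plus a constant shows that the worst-case $(1-\gamma)$-quantile of $P^*(D)$ is exactly
$$\min_{\nu\in\Pi}\ \sup_{\pi:P(\pi)<\infty}\{A_M(\pi,\nu,1/\gamma)-P(\pi)\}.$$
Picard-Weibel and Guedj ask what is gained by setting $P=\infty$ outside a variational family. Under a moment assumption on the gap, the whole gain can be obtained by changing the prior.

### 4.2 A necessary condition for $n$ observations

**Lemma 1.** *In case (a) or (b), let $P$ be valid for admissible i.i.d. losses. Then $P\ge(1-2\delta)\mathcal L_M(\cdot,\nu)$ for some $M\in\mathcal M$ and $\nu\in\Pi$, with $\nu=\pi_{\rm p}$ in case (b).*

*Proof.* Apply Theorem 1 to $nP$ with $\gamma=\delta/((1-2\delta)n)$. Suppose that alternative 2 holds. Using independent randomness, shrink its event to an event $F$ of probability $\gamma$. Take i.i.d. copies of the admissible loss $\sigma D1_F$. Exactly one observation falls in $F$ with probability
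$$n\gamma(1-\gamma)^{n-1}\ge\frac{\delta(1-3\delta)}{(1-2\delta)^2}>\delta.$$
In that case $nG=\pm D$, so $|\pi[G]|>P(\pi)$ for some $\pi$. This contradicts validity. Thus alternative 1 holds, and (3) concludes. ∎

## 5 Application to learning theory

We use two classical facts. The second is the iteration of Hoffmann-Jørgensen (1974).

**Lemma 2.** *Let $S$ be the sum of i.i.d. symmetric vectors $\xi_1,\dots,\xi_m$ in a finite-dimensional seminormed space. Suppose that $\mathbb P(\|S\|>t)\le u\le1/8$.*

*(i) We have $m\,\mathbb P(\|\xi_1\|>t)\le7u/3$.*

*(ii) If $\|\xi_1\|\le t$ almost surely, then $\mathbb P(\|S\|>(2k-1)t)\le(2u)^k$ for all integers $k\ge1$.*

*Proof.* By Lévy's inequalities (Ledoux and Talagrand, 1991, Chapter 2), the largest summand and the largest partial sum each have norm above $t$ with probability at most $2u$. Hence $m\,\mathbb P(\|\xi_1\|>t)\le-\log(1-2u)\le7u/3$.

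For (ii), restart the walk whenever it has moved by more than $t$ since the last restart. Each completed move has norm at most $2t$, so $\|S\|>(2k-1)t$ requires $k$ restarts. By the strong Markov property, this has probability at most $(2u)^k$. ∎

### 5.1 From bounded to unbounded losses

Call a moment function *regular* if it is positive and log-concave on $(0,\infty)$ and
$$\kappa_M:=\sum_{k\ge1}2^{-k/2}M^{-1}(k^22^k)<\infty.$$
Examples are $t^q$ for $q>2$, $te^{t^\alpha}$ for $0<\alpha\le1$, and $e^t-1$.

**Theorem 2 (Tensorised change of measure).** *Let $\mathcal M=\{M\}$ with $M$ regular, and let $P$ be any penalisation.*

*(i) If $P$ is valid for bounded i.i.d. losses, then for every $\nu\in\Pi$ and $\epsilon\in(0,1]$,*
$$756\,\kappa_M\,\epsilon^{-2}\,P+(1+\epsilon)\,\mathcal L_M(\cdot,\nu)$$
*is valid for admissible independent losses.*

*(ii) If $P$ is valid for admissible i.i.d. losses, then $P/M^{-1}(1)$ is valid for bounded i.i.d. losses, and $P\ge(1-2\delta)\,\mathcal L_M(\cdot,\nu)$ for some $\nu\in\Pi$.*

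*Proof.* A bounded loss multiplied by $M^{-1}(1)$ is admissible. Together with Lemma 1, this proves (ii).

For (i), put $\eta=\epsilon/3$. We split $nG$ into sums of bounded terms and a remainder whose $M$-moment is at most $(1+\eta)n$.

**Step 1: clipping along a binary tree.** Let $K=\lceil\log_2n\rceil$, put $X_i=0$ for $n<i\le2^K$, and set
$$b_k=M^{-1}\big(k(k+1)2^k/\eta\big).$$
We define functions $W_B$ for the dyadic blocks $B\subset\{1,\dots,2^K\}$, starting from $W_{\{i\}}=X_i$. Let $B$ have length $2^k$ and halves $B',B''$. Let $Y_B$ be $W_{B'}+W_{B''}$ clipped to $[-b_k,b_k]$, and put
$$W_B=W_{B'}+W_{B''}-Y_B.$$
Then $|W_B|\le(|W_{B'}|+|W_{B''}|-b_k)_+$.

For $x,y\ge0$ and $b>0$, we have
$$M\big((x+y-b)_+\big)\le M(x)+M(y)+\frac{M(x)M(y)}{M(b)}.\tag{5}$$
If $\min(x,y)\le b$, this follows from monotonicity. Otherwise $x$ and $y$ lie between $b$ and $x+y-b$, and log-concavity gives $M(b)M(x+y-b)\le M(x)M(y)$.

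Let $n_B$ count the indices $i\le n$ in $B$. We claim that, for every $h$ and every block of length $2^k$,
$$\mathbb E M(|W_B(h)|)\le c_kn_B,\qquad c_k=1+\eta-\frac\eta{k+1}.$$
This holds for $k=0$. For the induction step, the two halves are independent, $c_{k-1}\le2$ and $n_{B'}n_{B''}\le2^kn_B/4$. Thus (5) gives
$$\mathbb E M(|W_B(h)|)\le n_B\Big(c_{k-1}+\frac{2^k}{M(b_k)}\Big)=c_kn_B.$$
The function $W$ at the root therefore satisfies
$$\mathbb E M(|W(h)|)\le(1+\eta)n.\tag{6}$$

For $1\le k\le K$, let $V_k=\sum_B(Y_B-\mathbb EY_B)$, the sum being over blocks of length $2^k$. Let $V_{K+1}=-\mathbb EW$. Since the losses are centred, telescoping gives
$$nG=V+W,\qquad V=\sum_{k=1}^{K+1}V_k.\tag{7}$$

**Step 2: short sums of bounded functions.** We may assume $P\not\equiv\infty$. The losses $X_i=\sigma_i$ satisfy $\mathbb P(|G|\ge1/n)\ge1/2$, so $nP\ge1$. For bounded $g$, define
$$\|g\|=\sup_{\pi:P(\pi)<\infty}\frac{|\pi[g]|}{nP(\pi)}\le\|g\|_\infty,\qquad\phi(g)=(\|g\|-1)_+.$$
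As $L^1(\pi_{\rm p})$ is separable, the supremum may be taken over a fixed countable set. The function $\phi$ is convex and even, and $\phi(ag)$ is nondecreasing in $a\ge0$.

Let $y_1,\dots,y_N$ be deterministic functions bounded by one, with $N\le n$. We claim that
$$\mathbb E\,\phi\Big(\frac12\sqrt{\frac nN}\sum_{j=1}^N\sigma_jy_j\Big)\le5\delta.\tag{8}$$
Draw $n$ i.i.d. losses, each equal to a uniformly chosen $y_j$ with a uniform sign. Their sum is $S=\sum_jZ_jy_j$, where $Z_j$ is the signed number of draws of $j$. Validity gives $\mathbb P(\|S\|>1)\le\delta$. By Lemma 2(ii),
$$\mathbb E\phi(S)\le2\sum_{k\ge1}(2\delta)^k\le5\delta.$$
With $m=n/N\ge1$, we have $\mathbb EZ_j^2=m$ and $\mathbb EZ_j^4\le m+3m^2\le4m^2$. Hölder's inequality then gives $\mathbb E|Z_j|\ge\sqrt m/2$, and this expectation does not depend on $j$. The vector $(Z_j)$ has the law of $(\sigma_j|Z_j|)$ with fresh signs. Jensen's inequality, conditionally on these signs, proves (8).

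**Step 3: summing over the levels.** Put $s_k=6\cdot2^{-k/2}b_k$. For $k\le K$, the $Y_B$ in $V_k$ are independent and bounded by $b_k$. Only $N=\lceil n2^{-k}\rceil\le2^{1-k}n$ of them can be nonzero, and $2b_k/s_k\le\frac12\sqrt{n/N}$. Symmetrisation, followed by (8) conditionally on the $Y_B$, gives
$$\mathbb E\phi(V_k/s_k)\le\mathbb E\phi\Big(\frac2{s_k}\sum_B\sigma_BY_B\Big)\le5\delta.$$
By (6) and Jensen's inequality, $|V_{K+1}|\le M^{-1}(2n)\le b_{K+1}$. Also $b_{K+1}/s_{K+1}\le\sqrt n/2$. Hence (8) with $N=1$ gives $\phi(V_{K+1}/s_{K+1})\le5\delta$.

Let $s=\sum_{k=1}^{K+1}s_k$. Concavity of $M^{-1}$ gives $s\le12\kappa_M/\eta$, and convexity of $\phi$ gives $\mathbb E\phi(V/s)\le5\delta$. By Markov's inequality, outside an event of probability at most $\delta\eta/(1+\eta)$,
$$\|V\|\le s\Big(1+\frac{5(1+\eta)}\eta\Big)\le\frac{7s}\eta\le756\,\kappa_M\,\epsilon^{-2}.$$
By (6), outside an event of probability at most $\delta/(1+\eta)$,
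$$\nu[M(|W|)]\le(1+\eta)^2n/\delta\le(1+\epsilon)n/\delta.$$
When both inequalities hold, (7) and (3) give $|\pi[G]|\le\|V\|P(\pi)+(1+\epsilon)\mathcal L_M(\pi,\nu)$ for every $\pi$ at which the claimed bound is finite. ∎

**Remark 2.** Together, the two parts show that every valid penalisation dominates a bound from (i), up to a factor depending only on $M$. The weight of the Legendre term is asymptotically sharp as $\epsilon,\delta\to0$.

For one predictor and $M(t)=t^q$, part (i) is an inequality of Fuk and Nagaev (1971), up to constants. Its Banach space versions (Einmahl and Li, 2008) leave the expected norm of the heavy-tailed sum to be estimated. Here only bounded losses enter that term.

**Remark 3.** For bounded i.i.d. losses, Hoeffding's lemma gives $\mathbb Ee^{nG^2/4}\le\sqrt2$. The Donsker–Varadhan, Jensen and Markov inequalities then show that $2\sqrt{(\mathcal D_{\rm KL}+\log(2/\delta))/n}$ is valid. For $M(t)=t^q$, duality of $L^p$ and $L^q$ gives $A_M(\pi,\pi_{\rm p},b)=b^{1/q}\|r\|_p$. Theorem 2 therefore yields (2).

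### 5.2 General moment assumptions and dependent losses

For symmetric penalisations, no regularity is needed. The answer involves the worst-case deviation of a single predictor,
$$T(t)=\sup\mathbb P(|\xi_1+\dots+\xi_n|>nt),\qquad\tau(u)=\min\{t\ge0:T(t)\le u\},$$
where the supremum is over i.i.d. symmetric admissible real variables.

The function $T$ is nonincreasing and lower semicontinuous, so the minimum is attained. Admissible variables have uniformly bounded first moments, so $\tau$ is finite. Compactness gives $\sup_{M\in\mathcal M}M(t)<\infty$ for every $t$. Thus rare signed jumps of any size are admissible, and so is a small multiple of $\sigma$. It follows that $T>0$, and that $\tau(u)>0$ for $u\le1/8$.

**Lemma 3.** *(i) For $u\le1/8$ and integers $a\ge1$, we have $T(a\tau(u))\le7u/(3a)$. In particular, $\tau(u)\le5\tau(2u)$ for $u\le1/16$.*

*(ii) For admissible martingale losses, let $J=\max_i|X_i|$. For every $h$ and $u\le1/16$,*
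$$\mathbb P\big(|G(h)|>2J(h)/n+20\tau(u)\big)\le5u^3.$$

Separating the largest summands from a truncated sum is a classical device (see Hitczenko and Montgomery-Smith, 2001).

*Proof.* Put $t=n\tau(u)$.

(i) Take $a$ independent copies of a sum appearing in the definition of $T$. By convexity of the moment functions, their average is again such a sum. Their total thus exceeds $at$ in absolute value with probability at most $u$. Apply Lemma 2(i) to these $a$ copies.

(ii) Let $X$ be admissible and put $X^\flat=X1_{|X|\le t}$. Lemma 2(i), applied to copies of $\sigma X$, gives
$$n\,\mathbb P(|X|>t)\le7u/3.\tag{9}$$
Enlarge $\{|X|>t\}$ to an event $F$ of probability $3u/n$, extending the probability space if necessary. By Jensen's inequality, $1_F\,\mathbb E[\,|X|\mid F]$ is admissible. Applying (9) to it forces $\mathbb E[\,|X|\mid F]\le t$. Therefore $\mathbb E|X-X^\flat|\le3ut/n$.

Let $L=\log(1/u)$ and $\theta=L/(4t)$. Lemma 2(ii), applied to $n$ copies of $\sigma X^\flat$, gives
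$$(\mathbb E\cosh\theta X^\flat)^n\le\sum_{k\ge0}e^{(2k+1)\theta t}(2u)^k\le2u^{-1/4}\le e^{L/2}.$$
If $X$ is centred, the inequality $e^y\le y+2\cosh y-1$ yields
$$\mathbb Ee^{\pm\theta X^\flat}\le\frac{3uL}{4n}+2e^{L/(2n)}-1\le\frac Ln+e^{L/n}\le e^{2L/n}.$$

Apply these estimates to the successive conditional laws of the $X_i(h)$. Chernoff's bound gives $\mathbb P(|\sum_iX_i^\flat|>20t)\le2e^{2L-5L}=2u^3$. By (9), at least three of the $|X_i|$ exceed $t$ with probability at most $(7u/3)^3/6\le3u^3$. Outside these two events, $n|G|\le20t+2J$. ∎

**Theorem 3 (Optimal divergences).** *Let $\mathcal M$ be any moment family. For $M\in\mathcal M$, put*
$$\mathcal B_M(\pi)=\mathcal L_M(\pi,\pi_{\rm p})+\pi\big[\tau(\min(\delta,1/r))\big].$$

*(i) For every $M\in\mathcal M$, the penalisation $140\,\mathcal B_M$ is valid for admissible martingale losses.*

*(ii) If a symmetric $P$ is valid for admissible i.i.d. losses, there is one $M\in\mathcal M$ such that $P(\pi)\ge\mathcal B_M(\pi)/35$ for all $\pi$.*

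*Proof of (i).* Let $\Delta=(|G|-2J/n)_+/20$ and
$$\Psi(y)=\int_{\tau(\delta)}^\infty\frac{1_{y>s}}{T(s)}\,{\rm d}s.$$
For $s\ge\tau(\min(\delta,1/r))$ we have $r\le1/T(s)$. Integrating gives the Young inequality
$$r\Delta\le r\,\tau(\min(\delta,1/r))+\Psi(\Delta).\tag{10}$$
For $s\ge\tau(\delta)$, Lemma 3(ii) with $u=T(s)$ gives $\mathbb P(\Delta>s)\le5T(s)^3$. By Lemma 3(i),
$$\mathbb E\Psi(\Delta)\le5\int_{\tau(\delta)}^\infty T(s)^2\,{\rm d}s\le5\tau(\delta)\sum_{a\ge1}\Big(\frac{7\delta}{3a}\Big)^2\le3\delta\,\tau(\delta).$$
Also $\mathbb EM(J)\le n$. With probability at least $1-\delta$, we therefore have both $\pi_{\rm p}[\Psi(\Delta)]\le6\tau(\delta)$ and $\pi_{\rm p}[M(J)]\le2n/\delta$. On this event, (3) and (10) give, for all $\pi$,
$$\pi[|G|]\le4\mathcal L_M(\pi,\pi_{\rm p})+20\,\pi\big[\tau(\min(\delta,1/r))\big]+120\,\tau(\delta)\le140\,\mathcal B_M(\pi).$$

*Proof of (ii).* Lemma 1 gives $M\in\mathcal M$ with $\mathcal L_M(\cdot,\pi_{\rm p})\le8P/7$. Losses that do not depend on $h$ give $\tau(\delta)\le P$. Since $8/7+1+32<35$, it remains to prove, for each $\pi$, that
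$$\pi\big[\tau(1/r)1_{r>1/\delta}\big]\le32P(\pi).\tag{11}$$

Fix $K$. For $0\le k\le K$, put
$$u_k=2^{-k}\delta,\qquad H_k=\{1/u_k<r\le2/u_k\},\qquad t_k=\tau(u_k)/6.$$
Lemma 3(i) gives $\tau(1/r)\le30t_k$ on $H_k$. It also gives $t_k<\tau(2u_k)$. Hence there is a symmetric admissible law $\mu_k$ whose $n$-sample mean exceeds $t_k$ with probability greater than $u_k$. By truncation, we may take $\mu_k$ compactly supported. Let $Q_k$ be its quantile function, and let $Q_\infty=0$.

On $(\mathcal H,\pi_{\rm p})$, choose independent variables $I,U_1,\dots,U_N$. The $U_j$ are uniform. The label $I$ equals $k\le K$ with probability $\pi(H_k)$, and equals $\infty$ otherwise. An observation is a uniform pair $(j,y)\in\{1,\dots,N\}\times[0,1)$, and its loss is
$$x(h,(j,y))=Q_{I(h)}\big(U_j(h)+y\bmod1\big).$$
These losses are centred and admissible.

For large $N$, the $n$ observed indices $j$ are distinct with probability greater than $1/2$. Fix such a sample on which the bound $P$ holds. Under $\pi_{\rm p}$, and given $I=k$, its $n$ losses are i.i.d. with law $\mu_k$. Consequently $\pi_{\rm p}[G]=0$ and
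$$\pi_{\rm p}(I=k,\ G>t_k)\ge u_k\pi(H_k)\ge\pi_{\rm p}(H_k).$$
Choose $H_k'\subset\{I=k,\ G>t_k\}$ with the same prior mass as $H_k$, and let $H'=\bigcup_kH_k'$.

Rearrange $r$ into a density $r'$ with the same law, by moving its values on each $H_k$ to $H_k'$. The remaining values go to the complement of $H'$, and their mean $\bar r$ is at most one. Identify this complement with a circle. Averaged over rotations of $r'$, the integral of $r'G$ over the complement equals $-\bar r\,\pi_{\rm p}[G1_{H'}]$. Choose a rotation achieving at least this average.

The resulting posterior $\pi'$ has $P(\pi')=P(\pi)$. Since $r'>16$ on $H'$,
$$P(\pi)\ge\pi'[G]\ge\pi_{\rm p}[(r'-1)G1_{H'}]\ge\frac{15}{16}\sum_{k\le K}\pi(H_k)t_k\ge\frac1{32}\sum_{k\le K}\pi\big[\tau(1/r)1_{H_k}\big].$$
Letting $K\to\infty$ proves (11). ∎

**Remark 4.** Under one moment assumption, $\mathcal B_M$ is the least valid symmetric penalisation, up to universal constants. Under a family of assumptions, the only remaining freedom is the choice of $M$, made before seeing the data. In both cases, martingale dependence costs at most a universal factor.

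## 6 Some optimal change-of-measure inequalities

### 6.1 Standard moment assumptions

Put $\Lambda=\log\max(r,1/\delta)$. By Jensen's inequality,
$$\mathcal K(\pi):=\pi\Big[\sqrt{\min(\Lambda,n)/n}\Big]\le\sqrt{\frac{\mathcal D_{\rm KL}(\pi,\pi_{\rm p})+1+\log(1/\delta)}n}.$$
Divergences with this square-root logarithmic growth appear in Chu and Raginsky (2023) and Kuzborskij et al. (2024). A divergence of the form $\pi[\Lambda^{1/\alpha}]$ is used by Zhang et al. (2026).

**Table 1.** The least valid symmetric penalisation, for i.i.d. or martingale losses. Each entry is both an upper and a lower bound for all $n$, $\delta\le1/16$ and $\pi$, up to factors depending only on $M$.

| $M(t)$ | Penalisation |
|---|---|
| any regular $M$ | $\mathcal K(\pi)+\mathcal L_M(\pi,\pi_{\rm p})$ |
| $t^q$, $q>2$ | $\mathcal K(\pi)+n^{-1/p}\delta^{-1/q}\lVert r\rVert_p$ |
| $te^{t^\alpha}$, $0<\alpha\le1$ | $\mathcal K(\pi)+\pi[\Lambda^{1/\alpha}]/n$ |
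| $t^q$, $1<q\le2$ | $n^{-1/p}\delta^{-1/q}\lVert r\rVert_p$ |
| $(1+t)\log(1+t)-t$ | $\inf_{a>0}\{a/\delta+(a/n)\,\pi_{\rm p}[e^{r/a}-1-r/a]\}$ |

*Proof.* Let $M$ be regular and $u=e^{-L}\le1/16$. Theorem 2 for one predictor, with Hoeffding's inequality and the trivial bound one, gives
$$\tau(u)\le C_M\sqrt{\min(L,n)/n}+\frac2nM^{-1}(ne^L).$$
The function $g=M^{-1}(ne^\Lambda)$ satisfies $\pi_{\rm p}[M(g)]\le2n/\delta$, so
$$\frac1n\pi\big[M^{-1}(ne^\Lambda)\big]\le2\mathcal L_M(\pi,\pi_{\rm p}).\tag{12}$$

For a lower bound on $\tau$, split $n$ signs into $m=\lfloor\min(n,L/\log16)\rfloor$ blocks of length $l=\lfloor n/m\rfloor$ and a remainder. By the Paley–Zygmund inequality, each block sum exceeds $\sqrt l/2$ with probability at least $3/32$. The remainder is nonnegative with probability at least $1/2$. By symmetry, the absolute total exceeds $\sqrt{mn/8}$ with probability at least $(3/32)^m>u$. Thus $\tau(u)\ge M^{-1}(1)\sqrt{m/(8n)}$. Theorem 3 now gives the first row, and the second is a special case.

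For the third row, distinguish whether $e^{g^\alpha}\le b\max(r,1)$. This gives, for every $g\ge0$ and $b\ge1$,
$$rg\le r\log^{1/\alpha}(b\max(r,1))+M(g)/b.$$
Together with (12), it shows that $n\mathcal L_M$ is of order $\pi[(\Lambda+\log n)^{1/\alpha}]$. The term $(\log n)^{1/\alpha}/n$ is absorbed by $\mathcal K\ge n^{-1/2}$.

In the last two rows, $M'$ is concave and $M'(0)=0$, and we use a moment bound of von Bahr and Esseen (1965) type. The function $\psi=M(|\cdot|)$ satisfies $|\psi'(x+s)-\psi'(x)|\le2M'(|s|)$, and hence
$$\psi(x+y)\le\psi(x)+\psi'(x)y+2\psi(y).$$
Successive conditioning gives $\mathbb EM(n|G|)\le2n$, so $2\mathcal L_M(\cdot,\nu)$ is valid for every $\nu$. Lemma 1 gives the converse, and (4) gives the entries. ∎

By Lemma 1 in case (a), the last two rows are optimal among all penalisations once the prior may be changed.

To see the size of the gain in the second row, take $q=4$, fix $\delta$, and let $\pi$ be the prior conditioned on a set of mass $n^{-2}$. Then $\|r\|_p=n^{1/2}$. The earlier power-divergence bounds are of order one, whereas the optimal order is $n^{-1/4}$.

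### 6.2 Gaussian posteriors

Under a polynomial moment assumption, Table 1 rules out any finite-valued function of the KL divergence as a bound for all posteriors. On a variational family the answer is different.

**Corollary 1.** *Let $\mathcal H=\mathbb R^d$, $\pi_\theta=\mathcal N(\theta,I_d)$, $\pi_{\rm p}=\pi_0$ and $M(t)=t^q$ with $q>2$. Put $P(\pi_\theta)=C\sqrt{(1+\mathcal D_{\rm KL}(\pi_\theta,\pi_{\rm p}))/n}$, and $P=\infty$ elsewhere. If $q>d$, some $C=C(q,d,\delta)$ makes $P$ valid for admissible i.i.d. losses, for all $n$. If $q\le d$, no $C$ does so, for any $n$.*

*Proof.* Recall that $\mathcal D_{\rm KL}(\pi_\theta,\pi_{\rm p})=|\theta|^2/2$.

If $q>d$, let $\nu$ have density proportional to $(1+|h|)^{-q}$. Since $q(p-1)=p$,
$$\nu\big[({\rm d}\pi_\theta/{\rm d}\nu)^p\big]=C_1\int e^{-p|h-\theta|^2/2}(1+|h|)^p\,{\rm d}h\le C_2(1+|\theta|)^p.$$
Theorem 2(i) and Remark 3 give validity, because $n^{-1/p}\le n^{-1/2}$.

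Conversely, if $P$ is valid, Theorem 2(ii) gives a prior $\nu$ with $A_M(\pi_\theta,\nu,1)\le C_3(1+|\theta|)$. Test this against multiples of the indicator of the unit cube centred at $\theta$. This cube has fixed positive $\pi_\theta$-mass, so its $\nu$-mass is at least $c(1+|\theta|)^{-q}$. Summing over $\theta\in\mathbb Z^d$ forces $q>d$. ∎

## 7 Perspectives

### 7.1 Scope of the transfer

Theorem 2 reduces unbounded losses to bounded ones, and does not itself describe the valid penalisations for bounded losses. It requires independence, and it omits moments barely stronger than the variance or stronger than exponential. Theorem 3 covers martingale losses and these moments, but its converse concerns symmetric penalisations only. Apart from the weight of the Legendre term in Theorem 2, our constants are large and have not been optimised.

### 7.2 Empirical penalisations

Our lower bounds concern penalisations that depend on the data only through the posterior, under two-sided assumptions on the centred loss. They do not apply to bounds with an empirical variance term (Haddouche and Guedj, 2023), or to one-sided bounds that use nonnegativity of the loss (Rodríguez-Gálvez et al., 2024). We leave a characterisation of such bounds open.

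## 8 Conclusion

Under a regular moment assumption, a PAC-Bayes bound for $n$ i.i.d. losses is valid, up to a constant, exactly when it is valid for bounded losses and dominates a tensorised Legendre bound. The divergence dictated by the tails cannot be avoided, but it enters with weight $1/n$. For symmetric penalisations, the same Legendre term and the deviations of a single predictor determine the optimal bounds under every moment family.
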